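\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tv}{\tilde v}

\begin{document}

\title{Geometric Capacity of Log-Lifted Attention:\\ Exact Counts and a Threshold at Head Dimension Four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At zero temperature, a log-lifted attention head is built from $m=d_v+1$ tropical polynomials in $d=d_k$ variables, all having the same $N$ keys as slopes. We ask how many linear regions this sharing allows. We prove the upper bound $\sum_{i\le d}\binom mi\binom{N-1}{i}$. For $d\ge2$, we show that it is the exact maximum for every $N$ if $d\le3$ or $m\le d$. In all remaining cases, the maximum falls short of the bound by a constant factor as $N\to\infty$, although it is always at least $d!/d^d$ times the bound. Thus long-context heads of the standard shape $d_v=d_k$ attain the bound in dimensions two and three, and in no higher dimension. For $L$ blocks of $H$ standard heads with $d_k\ge3$ and $d_{\mathrm{model}}+H$ even, the maximum is $\Theta\big(N^{d_{\mathrm{model}}+(L-1)(d_{\mathrm{model}}+H)/2}\big)$. The single-head results also count the coordinatewise attribution patterns of ordinary softmax attention at every temperature.
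\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{n} attention head \cite{vaswani} scores its $N$ tokens once and reuses the scores in every output coordinate. Different coordinates can still be dominated by different tokens, because each coordinate weights the tokens by its own values. The partition of query space by dominant tokens is therefore finer than the partition by largest attention weight.

Linear regions are a standard way to measure such partitions \cite{mpcb,zhang,mrz}. Su and Liu \cite{suliu} counted them for hard attention with fixed values, where one head has at most $N$ routing cells. They also introduced a \emph{log-lifted} head, in which the values survive the tropical limit. Its coordinates are
\[
F_c(q)=\max_j\big(\langle q,k_j\rangle+\tv_{j,c}\big)-\max_j\langle q,k_j\rangle .
\]
They observed that the numerators subdivide the routing cells, but did not count the subdivision. Since all the maxima have the same slopes, the extremal constructions for maxout layers are unavailable. We therefore ask: \textbf{\textit{How many linear regions can a log-lifted head have, and how much capacity is lost because its coordinates share one set of keys?}}

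Four difficulties arise.
\begin{itemize}
\item \textbf{Forced Degeneracy:} Shared keys produce parallel walls in all coordinates. \textbf{\textit{How does this constraint combine with that of a low query dimension?}}
\item \textbf{Simultaneous Extremality:} With more coordinates than dimensions, one key set must serve many subsets of coordinates. \textbf{\textit{Can it be extremal for all of them?}}
\item \textbf{Realizability:} A count may be combinatorially consistent and geometrically impossible. \textbf{\textit{How can every configuration of keys be ruled out?}}
\item \textbf{Convexity Across Depth:} Each maximum is convex, which limits folding. \textbf{\textit{Do the capacities of successive blocks multiply?}}
\end{itemize}

Write $d=d_k$, $m=d_v+1$, and
\begin{equation}\label{eq:U}
U(d,m,N):=\sum_{i=0}^{d}\binom mi\binom{N-1}{i}.
\end{equation}
Our contributions address the four difficulties in turn.
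\begin{itemize}
\item \textbf{A Shared-Key Upper Bound:} A head has at most $U(d,m,N)$ linear regions. For $m\ge d$, the leading coefficient in $N$ is $d!$ times smaller than in the sharp bound for unshared slopes (Section~\ref{sec:upper}).
\item \textbf{Exact Counts:} For $d\ge2$, the bound is attained for all $N$ if $d\le3$ or $m\le d$. The construction also settles a case that Bihan \cite{bihan26} left open for mixed subdivisions with affine heights (Section~\ref{sec:lower}).
\item \textbf{A Threshold at Dimension Four:} If $d\ge4$ and $m>d$, every head misses the bound by a constant factor for large $N$. Together with the exact counts, this dichotomy is our main result (Section~\ref{sec:gap}).
\item \textbf{The Depth Exponent:} For standard head sizes, one block has exponent $d_{\mathrm{model}}$ in $N$. Each further block adds $(d_{\mathrm{model}}+H)/2$, when this is an integer (Section~\ref{sec:depth}).
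\end{itemize}
Section~\ref{sec:temp} transfers the single-head counts to ordinary softmax attention.

\section{Related Work}

\subsection{Linear Regions of Transformers and Maxout Networks}
Lower bounds for deep networks usually come from folding \cite{mpcb,telgarsky}, and tropical geometry converts region counts into vertex counts of polytopes \cite{zhang}. For conditioned fixed-value transformers, Su and Liu \cite{suliu} obtained the order $N^{\min\{H,d_{\mathrm{model}}-1\}L}$. Gu, Yang and Zhou \cite{gu} derived lower bounds by approximating maxout networks with transformers. Our depth construction likewise combines a simulation of maxout units with sawtooth folding.

For $m$ maxout units of rank $N$ on $\R^d$, Mont\'ufar, Ren and Zhang \cite{mrz}, building on Weibel \cite{weibel}, proved the sharp bound
\begin{equation}\label{eq:mrz}
\sum_{i=0}^{d}\binom mi(N-1)^i .
\end{equation}
Kordonis and Maragos \cite{km} study maps with shared slopes in connection with tropical inversion. They note that \cite{mrz} does not use the sharing, and they give a region bound of their own, which we have not compared with \eqref{eq:U}. We know of no earlier determination of \textbf{when the shared-slope count \eqref{eq:U} is attained}.

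\subsection{Tropical Geometry with a Common Support}
If the $N$ scores vary freely, the maxima define $m$ tropical hyperplanes. These have at most $\binom{N+m-1}{m}$ regions, with equality in general position \cite{ds}. Our problem is to find how many of those regions an ordinary $d$-dimensional subspace can meet. The leading term of \eqref{eq:U} can be obtained as an upper bound by combining \cite{ds} with \cite{weibel}.

The closest construction is due to Bihan \cite{bihan26}. For $m=d$, he obtains $\binom{N-1}{d}$ fully mixed cells by monotone interpolation with sequences of widely separated growth rates. The resulting fewnomial bound was found independently in \cite{wang}. Apart from the requirement that the denominator be homogeneous, our exact count for $m\le d$ is essentially contained in Bihan's construction. Ours uses the same interpolation principle, and extends it to more channels than dimensions.

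Our upper bound combines minimum-norm compression, as used by Daniely and Shalev-Shwartz \cite{dss}, with a dimension count of the kind used for hyperplane arrangements \cite{vg} and Sauer-type lemmas \cite{hmms}. Sanyal \cite{sanyal} proved a different, topological obstruction for vertices of Minkowski sums. We follow him in averaging one forbidden configuration into a constant-factor loss.

\section{Preliminaries and Tropical Formulation}
We write $[n]=\{1,\dots,n\}$ and $D=d_{\mathrm{model}}$. Notation is collected in Appendix~\ref{app:notation}. A \emph{linear region} of a continuous piecewise-affine map is a maximal connected open set on which the map is affine. As in \cite{suliu}, the context is fixed and one query varies.

\begin{definition}[Log-Lifted Head \cite{suliu}]
Fix keys $k_1,\dots,k_N\in\R^d$ and real coefficients $\tv_{j,c}$ for $1\le c\le d_v$, where $d_v\ge1$. Put $\tv_{j,0}=0$. For each of the $m=d_v+1$ \emph{channels} $c\in\{0,\dots,d_v\}$, let
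\[
s_{j,c}(q):=\langle q,k_j\rangle+\tv_{j,c},\qquad P_c(q):=\max_{j}s_{j,c}(q).
\]
The head is the map $\mathbf F=(P_1-P_0,\dots,P_{d_v}-P_0)$. Its \emph{capacity} $R(d,m,N)$ is the largest number of linear regions over all choices of keys and coefficients.
\end{definition}

Repeating a token does not change $\mathbf F$. Conversely, equal keys can be merged by taking channelwise maxima of their coefficients. We may therefore work with at most $N$ keys, all distinct.

\begin{definition}[Winner Patterns]
A \emph{pattern} is a map $\rho:S\to[N]$ on a set $S$ of channels. It is \emph{full} if $S$ contains every channel. Its cell is the open convex set
\[
C_\rho:=\{q: s_{\rho(c),c}(q)>s_{j,c}(q)\text{ for all }c\in S,\ j\ne\rho(c)\}.
\]
The pattern is \emph{realized} if $C_\rho\neq\varnothing$. For $\delta>0$, let $C_\rho^\delta$ be the closed set on which all these inequalities hold with margin at least $\delta$.
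\end{definition}

\begin{lemma}[Regions and Patterns]\label{lem:patterns}
A head with distinct keys has at most as many linear regions as realized full patterns. Equality holds if $\tv_{1,c},\dots,\tv_{N,c}$ are distinct for each $c\ge1$. Hence $R(d,m,N)$ is also the largest number of realized full patterns.
\end{lemma}
\begin{proof}
The full cells have dense union, and on $C_\rho$ we have $F_c(q)=\langle q,k_{\rho(c)}-k_{\rho(0)}\rangle+\tv_{\rho(c),c}$. Every linear region meets a cell and so contains it, and distinct regions are disjoint. If the coefficients are distinct, the constant terms determine $\rho(c)$ for $c\ge1$, and the slopes then determine $\rho(0)$. Finally, a small perturbation makes the coefficients distinct without destroying any realized pattern.
\end{proof}

\section{The Geometric Structure of Shared Keys}\label{sec:upper}
We first bound a whole layer. Its $H$ heads have separate keys and coefficients, and head $h$ reads the query $xW_Q^{(h)}\in\R^d$ from $x\in\R^D$.

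\begin{theorem}[Shared-Key Upper Bound]\label{thm:upper}
The map $x\mapsto\big(\mathbf F^{(h)}(xW_Q^{(h)})\big)_{h\in[H]}$ has at most
\[
\sum_{\substack{0\le i_1,\dots,i_H\le d\\ i_1+\dots+i_H\le D}}\ \prod_{h=1}^H\binom{m}{i_h}\binom{N-1}{i_h}
\]
linear regions. In particular, $R(d,m,N)\le U(d,m,N)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\begin{remark}[The Cost of Sharing]
Compared with \eqref{eq:mrz}, sequences of $i$ keys are replaced by sets of $i$ keys. The reason is that $i$ given channels can be won by $i$ given keys in only one order, the one that maximizes the sum of the coefficients. For $m\le d$, Vandermonde's identity reduces \eqref{eq:U} to $\binom{N+m-1}{m}$. The proof needs no general position, and it also allows a bias in the denominator.
\end{remark}

\section{Expressive Power via Shared-Key Complexity}

\subsection{Attaining the Bound}\label{sec:lower}
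For $d\ge3$, split the channels into possibly empty groups $G_0,\dots,G_{d-3}$. Call a set of channels \emph{admissible} if it has at most three members in $G_0$ and at most one in each other group. For $d=2$, call every set of at most two channels admissible.

\begin{theorem}[Constructive Lower Bound]\label{thm:lower}
Let $d\ge2$. For every such splitting and every $N$, some head has at least
\[
\sum_{S\text{ admissible}}\binom{N-1}{|S|}
\]
linear regions. Its coefficients are linear functions of its keys. Consequently, for all $N$:
\begin{enumerate}
\item $R(d,m,N)=U(d,m,N)$ if $d\le3$ or $m\le d$;
\item $R(d,m,N)\ge \frac{d!}{d^d}\,U(d,m,N)$ for all $m$;
\item $R(d,d+1,N)\ge\frac{4}{d+1}\,U(d,d+1,N)$ if $d\ge3$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\begin{example}[A Three-Dimensional Head]
For $d_k=d_v=3$ and $N=10$, the capacity is exactly $1+36+216+336=589$. Routing alone gives at most $10$ cells, while four maxout units with unshared slopes can give $3439$.
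\end{example}

Because the coefficients are linear in the keys, all the $P_c$ are translates of one support function. Bihan \cite[Section~4]{bihan26} obtained the next statement for $d\le3$ and left $d\ge4$ open. His general construction uses non-affine heights.

\begin{corollary}[Affine Heights Suffice]\label{cor:affine}
For $N>d\ge2$, there are $k_1,\dots,k_N,b_1,\dots,b_d\in\R^d$ with the following property. For all $1\le i_1<\dots<i_d<N$, the vectors $k_{i_p+1}-k_{i_p}$ are linearly independent, and there is a point $q$ at which, for each $p$, the maximum $\max_j\langle q-b_p,k_j\rangle$ is attained exactly at $j=i_p$ and $j=i_p+1$. Thus affine heights give $\binom{N-1}{d}$ fully mixed cells that are sums of consecutive edges.
\end{corollary}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\subsection{The Obstruction from Dimension Four}\label{sec:gap}
The construction is extremal in two regimes. The next theorem shows that for long contexts no construction is extremal outside them.

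\begin{theorem}[Constant-Factor Gap]\label{thm:gap}
For every $d\ge4$ there is $\varepsilon_d>0$ such that, for every $m>d$,
\[
\limsup_{N\to\infty}\frac{R(d,m,N)}{U(d,m,N)}\le1-\varepsilon_d .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:gap}.\end{proof}

\begin{remark}[Why Four]
A nearly extremal head contains a highly regular sub-head with $d+1$ channels. One determinant of this sub-head has constant sign. If the sign is positive, the first four channels yield a contradiction. If it is negative, channels two to five do. For $d=3$ there is no fifth channel, so one sign remains possible.
\end{remark}

\begin{corollary}[Sharpness Dichotomy]\label{cor:main}
Let $d_k\ge2$. If $d_k\le3$ or $d_v<d_k$, the capacity of a log-lifted head equals
\[
\sum_{i=0}^{d_k}\binom{d_v+1}{i}\binom{N-1}{i}
\]
for every $N$. Otherwise, the ratio of the capacity to this number is bounded away from both $0$ and $1$ as $N\to\infty$.
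\end{corollary}

\subsection{Counting Linear Regions Across Depth}\label{sec:depth}
Consider $L$ normalization-free residual blocks
\[
u=x+\sum_{h=1}^H\mathbf F^{(h)}(xW_Q^{(h)})W_O^{(h)},\qquad \mathcal B(x)=u+\operatorname{FFN}(u).
\]
Each block has its own parameters, keys and coefficients, and a ReLU feed-forward network of width $d_{\mathrm{ff}}$. Let $\mathcal N_L(N)$ be the largest number of linear regions of the composition.

\begin{theorem}[Depth Exponent]\label{thm:depth}
Let $d_k=d_v=d\ge3$ and $D=Hd$. With everything except $N$ fixed,
\[
\mathcal N_L(N)=\Omega\big(N^{D+(L-1)\lfloor (D+H)/2\rfloor}\big),\qquad
\mathcal N_L(N)=\mathcal O\big(N^{D+\lfloor(L-1)(D+H)/2\rfloor}\big).
\]
The exponents agree if $H$ is even, if $d$ is odd, or if $L\le2$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:depth}.\end{proof}

\begin{example}[Routing Versus Log-Lifting]
For $D=512$ and $H=8$, the exponent is $512+260(L-1)$. The fixed-value model of \cite{suliu} has exponent $8L$. Multiplying the capacities of the individual log-lifted blocks would give $512L$.
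\end{example}

\section{Winner Patterns at Finite Temperatures}\label{sec:temp}
Log-lifting was introduced as an auxiliary scaling, but its partition has a meaning for an ordinary head. Fix $\tau>0$, distinct keys, and nonzero values $v_{j,c}$ of either sign. Let $p_j(q)$ be the softmax weights of the scores $\langle q,k_j\rangle/\tau$, and let $Z_c(q)=\sum_jp_j(q)v_{j,c}$. The \emph{attribution pattern} of $q$ consists of $\arg\max_jp_j(q)$ and, for each $c$, $\arg\max_j|p_j(q)v_{j,c}|$, provided that these maximizers are unique.

\begin{proposition}[Attribution Capacity]\label{prop:temp}
For every $\tau>0$, the largest number of attribution patterns of a softmax head with at most $N$ keys is $R(d_k,d_v+1,N)$. Moreover, put $\tv_{j,c}=\tau\log|v_{j,c}|$. Then for every full pattern $\rho$ and every $q\in C_\rho^\delta$,
\[
\left|\frac{Z_c(q)}{v_{\rho(c),c}\,e^{\langle q,k_{\rho(c)}-k_{\rho(0)}\rangle/\tau}}-1\right|\le2(N-1)e^{-\delta/\tau}.
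\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:temp}.\end{proof}

Thus Corollary~\ref{cor:main} counts the ways in which the output coordinates of one softmax head can choose their dominant tokens. Away from the cell boundaries, each coordinate is a single signed exponential up to a small relative error.

\section{Conclusion}
Key sharing replaces the powers $(N-1)^i$ in the maxout bound by binomial coefficients. For head dimension at least two, the resulting bound is exact for all sequence lengths if and only if $d_k\le3$ or $d_v<d_k$. Beyond this threshold we have determined the order of the capacity but not its leading constant, and the gap $\varepsilon_d$ supplied by Ramsey's theorem is very small. In the first open case, $d_k=d_v=4$, the ratio $R/U$ lies asymptotically between $4/5$ and $1-\varepsilon_4$. The depth exponent also remains open when $D+H$ is odd and $L\ge3$.

\appendices

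\section{Summary of Notation}\label{app:notation}
\begin{center}
\begin{tabular}{ll}
\toprule
\textbf{Symbol}&\textbf{Meaning}\\
\midrule
$N,H,L$& Numbers of keys, heads per block, and blocks\\
$d=d_k$, $D=d_{\mathrm{model}}$& Query dimension and embedding dimension\\
$m=d_v+1$& Number of channels, including the denominator\\
$s_{j,c}$, $P_c$& Score of key $j$ in channel $c$, and the maximum over $j$\\
$C_\rho$, $C_\rho^\delta$& Cell of the pattern $\rho$, and its part with margin $\delta$\\
$R$, $U$& Capacity of one head, and the bound \eqref{eq:U}\\
$\mathbf e_p$& Standard basis vector\\
\bottomrule
\end{tabular}
\end{center}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
We bound a set $\mathcal P$ of patterns with a common domain by finding a small spanning set of $\R^{\mathcal P}$. For a pattern $\sigma$ on part of that domain, let $\chi_\sigma\in\R^{\mathcal P}$ be the indicator of the patterns that extend $\sigma$.

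\begin{lemma}[Triangularity]\label{lem:tri}
Suppose that each $\rho\in\mathcal P$ is assigned a restriction $\sigma(\rho)$ and a number $\eta(\rho)$, such that $\eta(\rho')>\eta(\rho)$ for every other $\rho'\in\mathcal P$ extending $\sigma(\rho)$. Then the functions $\chi_{\sigma(\rho)}$ form a basis of $\R^{\mathcal P}$. In particular, $\rho\mapsto\sigma(\rho)$ is injective.
\end{lemma}
\begin{proof}
If $\mathcal P$ is ordered by $\eta$, the matrix $(\chi_{\sigma(\rho)}(\rho'))$ is triangular with unit diagonal.
\end{proof}

The next lemma does not use sharing. In it, a channel is any maximum of finitely many distinct affine functions.

\begin{lemma}[Few Channels Suffice]\label{lem:few}
Let $\mathcal P$ be the set of full patterns realized by finitely many channels in an open convex set $Q\subseteq\R^D$. Then Lemma~\ref{lem:tri} applies with restrictions that have the following property: one can choose a difference of two slopes from each channel in the domain of $\sigma(\rho)$ so that the chosen vectors are linearly independent. In particular, $\sigma(\rho)$ involves at most $D$ channels.
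\end{lemma}
\begin{proof}
Pick a point of $Q\cap C_\rho$ for each $\rho\in\mathcal P$. Let $B$ be the convex hull of these points, and let $\delta>0$ be smaller than all their margins. Let $x_\rho$ be the unique point of least norm in the polytope $B\cap C_\rho^\delta$, and put $\eta(\rho)=\|x_\rho\|$.

By the optimality conditions, $x_\rho$ is a nonnegative combination of inner normals of tight constraints. By Carath\'eodory's theorem for cones, these normals can be taken linearly independent. Let $\sigma(\rho)$ be the restriction of $\rho$ to the channels that supply one of them. The same conditions show that $x_\rho$ is the unique point of least norm in $B\cap C^\delta_{\sigma(\rho)}$. If $\rho'\ne\rho$ extends $\sigma(\rho)$, then $x_{\rho'}$ is a different point of this set, so $\eta(\rho')>\eta(\rho)$.
\end{proof}

Now fix the coefficients of one head. Call a pattern \emph{free} if it is realized by the scores $g_j+\tv_{j,c}$ for some $g\in\R^N$. Every realized pattern is free. Call a pattern \emph{reduced} if it is free, is injective, and does not take the value $1$.

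\begin{lemma}[Distinct Winners Suffice]\label{lem:reduced}
\leavevmode
\begin{enumerate}
\item For a set $S$ of channels and a set $T$ of keys, at most one bijection $S\to T$ is free. Hence at most $\binom mi\binom{N-1}{i}$ reduced patterns involve exactly $i$ channels.
\item Let $\mathcal P$ be the set of free patterns with domain $S$. Then $\R^{\mathcal P}$ is spanned by the functions $\chi_\sigma$ with $\sigma$ reduced and with domain contained in $S$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\rho\neq\rho'$ be bijections $S\to T$, with $\rho$ free. Sum the inequalities comparing $\rho(c)$ with $\rho'(c)$. The $g_j$ cancel, leaving $\sum_c\tv_{\rho(c),c}>\sum_c\tv_{\rho'(c),c}$. This cannot hold in both directions, which proves the first claim.

For the second, choose a witness $g$ for each $\rho\in\mathcal P$, shifted so that $g_1=0$. Let $\delta>0$ be smaller than all their margins. Choose $M$ so that all witnesses are coordinatewise at least $\ell:=(0,-M,\dots,-M)$. For a pattern $\sigma$, let $K_\sigma$ be the set of $g\ge\ell$ satisfying
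\begin{equation}\label{eq:diff}
g_{\sigma(c)}\ge g_j+\tv_{j,c}-\tv_{\sigma(c),c}+\delta
\end{equation}
for all $c$ in its domain and all $j\ne\sigma(c)$. The set $K_\rho$ is nonempty, closed, bounded below, and closed under coordinatewise minimum. It therefore has a least element $g^\rho$, and $g^\rho_1=0$. Put $\eta(\rho)=\sum_jg_j^\rho$.

Let $J=\{j:g^\rho_j>\ell_j\}$, so that $1\notin J$. For each $j\in J$, some constraint \eqref{eq:diff} with left side $g_j$ is tight at $g^\rho$, since otherwise this coordinate could be lowered. Choose one such constraint. Let $c(j)$ be its channel and $\pi(j)$ the key on its right side. Since $\rho(c(j))=j$, the restriction $\sigma(\rho)$ of $\rho$ to $\{c(j):j\in J\}$ is reduced.

The map $\pi$ has no cycle. Indeed, the constants of the tight constraints around a cycle would sum to zero, whereas the witness satisfies all those constraints strictly. So the iterates of $\pi$ eventually leave $J$. Every $g\in K_{\sigma(\rho)}$ has $g_j\ge\ell_j=g_j^\rho$ outside $J$, and induction along $\pi$ gives $g\ge g^\rho$. If $\rho'\ne\rho$ extends $\sigma(\rho)$, then $g^{\rho'}\ge g^\rho$ and $g^{\rho'}\ne g^\rho$. Lemma~\ref{lem:tri} now applies.
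\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Pull the keys back to $\R^D$ and merge equal keys within each head. This can only reduce the numbers of keys. As in Lemma~\ref{lem:patterns}, it suffices to bound the set $\mathcal P$ of realized full patterns on all $Hm$ channels.

The slopes of one head span a space of dimension at most $d$. By Lemma~\ref{lem:few}, $\R^{\mathcal P}$ is spanned by products $\chi_{\sigma_1}\cdots\chi_{\sigma_H}$, where $\sigma_h$ is a pattern on at most $d$ channels of head $h$, and at most $D$ channels occur in total. Expand each factor by Lemma~\ref{lem:reduced}(2). This does not enlarge any domain, so the products in which every $\sigma_h$ is reduced still span. Lemma~\ref{lem:reduced}(1) bounds their number by the stated sum.
\end{proof}

\section{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:affine}}\label{app:lower}
Assume first that $d\ge3$.

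\emph{Step 1: The head.} For $q\in\R^d$ and $t>0$, put
\[
y_q(t):=-q_1t^{-1}+q_2+q_3t+\dots+q_dt^{d-2}.
\]
Let $\Lambda$ be large. Call the numbers $\Lambda^{d^a}$, $a\in[dN]$, \emph{nodes}, and let $t_i$ be the node with $a=di$. Define keys by
\[
k_1=0,\qquad \langle q,k_i-k_{i+1}\rangle=y_q(t_i)\quad\text{for all }q\text{ and }i\in[N-1].
\]
They have distinct second coordinates. Choose distinct numbers $\mu_c\in(1,2)$. For $c\in G_r$, put $b_c=\mu_c\mathbf e_{r+2}$ and $s_{j,c}(q)=\langle q-b_c,k_j\rangle$. Then
\begin{equation}\label{eq:consec}
s_{i,c}(q)-s_{i+1,c}(q)=y_q(t_i)-\mu_ct_i^{\,r}.
\end{equation}
After translating the query by $b_0$, this is a log-lifted head with $\tv_{j,c}=\langle b_0-b_c,k_j\rangle$. For $c\ne0$ these coefficients are strictly monotone in $j$, because $y_{b_0}(t)-y_{b_c}(t)$ has constant nonzero sign for $t>2$. By Lemma~\ref{lem:patterns}, it suffices to count patterns. We do this in the untranslated coordinates.

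\emph{Step 2: Reduction to hyperplanes.} Let
\[
\Omega=\{q:\ q_1>0,\ \ 0<q_2<2,\ \ 0<q_p<1/4\text{ for }p\ge3\}.
\]
We claim that, for $q\in\Omega$, the sequence \eqref{eq:consec} becomes strictly increasing in $i$ after its terms are rescaled by positive numbers. For $r=0$, the function $y_q$ is itself strictly increasing. For $r\ge1$,
\[
\frac{y_q(t)-\mu_ct^r}{t^{r+1}}=\Big(-q_1t^{-r-2}+\sum_{p\ge r+3}q_pt^{p-r-3}\Big)-\frac{\beta(t)}{t},
\qquad \beta(t):=\mu_c-\sum_{p=2}^{r+2}q_pt^{p-r-2}.
\]
The bracket is increasing, and $1/2<\beta(t)<2$ for $t\ge8d$. For large $\Lambda$ we have $t_1\ge8d$ and $t_{i+1}\ge4t_i$. So $\beta(t_i)/t_i$ is strictly decreasing, which proves the claim.

Let $\mathcal H_{i,c}$ be the hyperplane on which \eqref{eq:consec} vanishes. By the claim, a point of $\Omega$ lies on at most one $\mathcal H_{i,c}$ for each $c$. Off these hyperplanes, the scores of each channel increase strictly up to the winner and then decrease strictly. The winners thus determine all the signs in \eqref{eq:consec}. Hence different regions of the arrangement $\{\mathcal H_{i,c}\}$ in $\Omega$ have different full patterns.

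\emph{Step 3: Interpolation.} Fix $\nu_1,\dots,\nu_d\in(1,2)$ with $\nu_1<\nu_2<\nu_3$, and nodes $u_1<\dots<u_d$. We show that for large $\Lambda$ the system
\begin{equation}\label{eq:interp}
y_q(u_p)=\nu_pu_p^{\max\{p-3,0\}}\qquad(p\in[d])
\end{equation}
is nonsingular, with solution in $\Omega$.

Substitute $q_1=\xi_1u_1$, $q_2=\xi_2$, and $q_p=\xi_p/u_p$ for $p\ge3$. Divide equation $p$ by $u_p^{\max\{p-3,0\}}$. For $p'\ge3$, the coefficient of $\xi_{p'}$ in equation $p$ is then $1$ if $p'=p$. It is at most $1/u_{p'}$ if $p'<p$, and at most $u_p^{d-2}/u_{p'}\le u_p^{-2}$ if $p'>p$. As $\Lambda\to\infty$, the system therefore tends to
\[
\xi_2-\xi_1=\nu_1,\qquad\xi_2=\nu_2,\qquad\xi_2+\xi_3=\nu_3,\qquad\xi_p=\nu_p\quad(p\ge4).
\]
This system is nonsingular, its solution is positive, and $\xi_2<2$. The assertion follows by continuity.

Now list a nonempty admissible set as $c_1,\dots,c_s$, ordered by group and, within $G_0$, by $\mu_c$. Let $i_1<\dots<i_s$. The equations of $\mathcal H_{i_1,c_1},\dots,\mathcal H_{i_s,c_s}$ can be completed to a system \eqref{eq:interp}, as follows. The channels in $G_0$ take the first positions, and a channel in $G_r$ with $r\ge1$ takes position $r+3$. The empty positions receive auxiliary values $\nu_p$ and auxiliary nodes. There are at least $d-1$ spare nodes before, between and after the $t_i$, which is enough.

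Only finitely many systems arise, so one $\Lambda$ works for all of them. Thus each of these $\sum_{S}\binom{N-1}{|S|}$ subfamilies of hyperplanes has independent normals and a common point in $\Omega$. The sum runs over admissible $S$ and includes the empty subfamily.

\emph{Step 4: Counting.} Any subfamily with a common point in $\Omega$ uses distinct channels. If its normals are dependent, the $\mu_c$ satisfy one of finitely many nontrivial linear equations. A small generic perturbation of the $\mu_c$ excludes these equations and preserves the intersections of Step~3.

Now every subfamily meeting in $\Omega$ has independent normals. For such an arrangement, the number of regions in an open convex set equals the number of subfamilies meeting in that set \cite{zaslavsky}. Indeed, adding a hyperplane $\mathcal H$ increases each of the two numbers by the corresponding number for the arrangement induced on $\Omega\cap\mathcal H$. This proves the main assertion for $d\ge3$. For $d=2$, take the construction for $d=3$, set $q_1=0$, and delete $\xi_1$ and the first equation of \eqref{eq:interp}.

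\emph{Step 5: Consequences.} If $d\le3$, all sets of at most $d$ channels are admissible. The same holds if $m\le d$, provided that we put at most three channels in $G_0$ and at most one in each other group. With Theorem~\ref{thm:upper}, this gives (1).

For (2) with $d\ge3$, give the channels independent uniform labels in $[d]$. Send labels $1,2,3$ to $G_0$, and label $r+3$ to $G_r$ for $r\ge1$. A set of at most $d$ channels has distinct labels with probability at least $d!/d^d$, and it is then admissible. Taking expectations gives (2).

For (3), put four channels in $G_0$ and one in each other group. For $i\le d$, the fraction of $i$-sets that are inadmissible is $\binom i4/\binom{d+1}4\le(d-3)/(d+1)$.

Finally, take $m=d$ with the splitting used for (1), and number the channels in the order of Step~3. At the point of $\bigcap_p\mathcal H_{i_p,p}$, which lies in $\Omega$, Step~2 shows that channel $p$ is maximized exactly at $i_p$ and $i_p+1$. This is Corollary~\ref{cor:affine}.\qed

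\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}
In this appendix the coefficients of all channels are arbitrary. Call a pair $(S,T)$, consisting of $d$ channels and $d$ keys, \emph{matched} if some bijection $S\to T$ is realized. A matched pair stays matched when other keys or channels are deleted, and under small perturbations of the coefficients.

\begin{lemma}[A Forbidden Configuration]\label{lem:forbidden}
For $d\ge4$ there is $N_0$ such that every configuration of $N_0$ keys in $\R^d$ and $d+1$ channels has an unmatched pair.
\end{lemma}
\begin{proof}
Suppose that all pairs are matched. We use Ramsey's theorem \cite{ramsey} four times: given $a$, $b$ and a finite number of colors, every coloring of the $a$-subsets of a large enough set is constant on the $a$-subsets of some $b$-set. We take $N_0$ so large that $d+3$ of the disjoint chords in Step~3 survive.

\emph{Step 1: Ordering the channels and the determinants.} A \emph{chord} is a pair $e=(a,b)$ of keys with $a<b$. Write $(a,b)<(a',b')$ if $b<a'$. Put
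\[
y_e(q)=\langle q,k_a-k_b\rangle,\qquad\lambda_{e,c}=\tv_{b,c}-\tv_{a,c},
\qquad\text{so that}\qquad s_{a,c}-s_{b,c}=y_e-\lambda_{e,c}.
\]
Perturb the coefficients so that, for each $e$, the numbers $\lambda_{e,c}$ are distinct. Color each chord by their order, and pass to a homogeneous set of keys. We can then name the channels so that
\[
\lambda_{e,1}<\dots<\lambda_{e,d+1}\qquad\text{for every chord }e.
\]
Every realized pattern is now nondecreasing. Indeed, if $b$ won channel $c$ and $a<b$ won channel $c'>c$, then $e=(a,b)$ would satisfy $\lambda_{e,c'}<y_e<\lambda_{e,c}$. Since all pairs are matched,
\begin{equation}\label{eq:all}
\text{every strictly increasing pattern on $d$ channels is realized.}
\end{equation}
Let $e_1<\dots<e_d$. Choosing one endpoint of each chord in \eqref{eq:all} shows that the functions $y_{e_p}-\lambda_{e_p,p}$ take all $2^d$ sign vectors. Hence the linear forms $y_{e_p}$ are independent. Color each $2d$-set of keys by the sign of the corresponding determinant. After passing to a homogeneous set and choosing an orientation of $\R^d$, we have
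\begin{equation}\label{eq:pos}
\det(y_{e_1},\dots,y_{e_d})>0\qquad\text{whenever }e_1<\dots<e_d.
\end{equation}

\emph{Step 2: A sign rule.} For chords $e_1<\dots<e_{d+1}$, let $\alpha_p>0$ be the determinant \eqref{eq:pos} with $e_p$ omitted. Then $\sum_p(-1)^p\alpha_py_{e_p}=0$. For arbitrary channels $c_1,\dots,c_{d+1}$, define
\begin{equation}\label{eq:Delta}
\Delta(c_1,\dots,c_{d+1}):=\sum_p(-1)^p\alpha_p\lambda_{e_p,c_p}
=-\sum_p(-1)^p\alpha_p\big(y_{e_p}(q)-\lambda_{e_p,c_p}\big).
\end{equation}
The second expression is valid at every $q$.

Fix $r\in[d]$. The $d-1$ equations $y_{e_p}=\lambda_{e_p,c_p}$ with $p\ne r,r+1$ define a line $\{q_0+\theta\xi:\theta\in\R\}$. Normalize $\xi$ so that
\[
y(\xi)=\det(y_{e_1},\dots,y_{e_{r-1}},y,y_{e_{r+2}},\dots,y_{e_{d+1}})
\]
for every linear form $y$. Let $e$ be any chord with $e_{r-1}<e<e_{r+2}$, where a nonexistent bound is ignored. Then $w_e:=y_e(\xi)>0$ by \eqref{eq:pos}. On the line we can therefore write
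\[
y_e-\lambda_{e,c}=w_e(\theta-\theta_{e,c}).
\]
Since $\alpha_r=w_{e_{r+1}}$ and $\alpha_{r+1}=w_{e_r}$, evaluating \eqref{eq:Delta} on the line gives
\begin{equation}\label{eq:line}
(-1)^r\Delta(c_1,\dots,c_{d+1})=w_{e_r}w_{e_{r+1}}\big(\theta_{e_r,c_r}-\theta_{e_{r+1},c_{r+1}}\big).
\end{equation}
We claim that
\begin{equation}\label{eq:sign}
(-1)^r\Delta(c_1,\dots,c_{d+1})>0\qquad\text{if }c_1<\dots<c_r=c_{r+1}<\dots<c_{d+1}.
\end{equation}
Write $c=c_r$, $e_r=(j_1,j_2)$ and $e_{r+1}=(j_3,j_4)$. For $j\in\{j_2,j_3\}$, consider the convex set on which $j$ is the unique winner of channel $c$. By \eqref{eq:all}, its image under $q\mapsto(y_{e_p}(q)-\lambda_{e_p,c_p})_{p\ne r,r+1}$ meets every open orthant of $\R^{d-1}$. A convex set with this property lies in no closed halfspace whose boundary passes through the origin. By the separation theorem, it contains the origin.

So each of $j_2$ and $j_3$ wins channel $c$ somewhere on the line. Comparing each of them with its two neighbors among $j_1,\dots,j_4$ gives
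\[
\theta_{(j_1,j_2),c}>\theta_{(j_2,j_3),c}>\theta_{(j_3,j_4),c}.
\]
Now \eqref{eq:sign} follows from \eqref{eq:line}.

\emph{Step 3: A window of four channels.} Renumber the remaining keys consecutively, and from now on consider only the disjoint chords $(1,2),(3,4),\dots$. By Ramsey's theorem we may assume that $\Delta(1,2,\dots,d+1)$ is nonnegative for all $(d+1)$-tuples of these chords, or negative for all of them. Put $o=0$ in the first case and $o=1$ in the second. Since $d\ge4$, we have $o+4\le d+1$. For $a_1,\dots,a_4\in[4]$, write
\[
[a_1a_2a_3a_4]:=(-1)^o\Delta(c_1,\dots,c_{d+1}),
\]
where $c_{o+p}=o+a_p$ for $p\in[4]$, and $c_p=p$ at all other positions. By the choice of $o$ and by \eqref{eq:sign},
\[
[1234]\ge0,\qquad[1223],\,[2334]>0,\qquad[1124],\,[2234],\,[1233],\,[1344]<0.
\]
Define positive numbers
\[
A_p=\alpha_{o+p}\big(\lambda_{e_{o+p},o+2}-\lambda_{e_{o+p},o+1}\big)\quad(p=1,2),\qquad
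A_p=\alpha_{o+p}\big(\lambda_{e_{o+p},o+4}-\lambda_{e_{o+p},o+3}\big)\quad(p=3,4).
\]
Directly from \eqref{eq:Delta},
\begin{align*}
[1223]-[1124]&=A_2-A_4,&[1234]-[1233]&=A_4,\\
[2334]-[1344]&=A_3-A_1,&[1234]-[2234]&=A_1.
\end{align*}
Therefore
\[
0<-[1233]\le A_4<A_2,\qquad 0<-[2234]\le A_1<A_3.
\]
Color each tuple of chords according to whether $A_4\le A_1$, and apply Ramsey's theorem once more. We obtain $d+3$ chords such that one of the following holds for all their $(d+1)$-tuples:
\[
\text{(i)}\quad 0<-[1233]\le\min\{A_1,A_2\},\qquad\qquad
\text{(ii)}\quad 0<-[2234]\le\min\{A_3,A_4\}.
\]

\emph{Step 4: Four intervals on a line.} Put $r=o+1$ in case (i) and $r=o+3$ in case (ii). Place the first $r-1$ and the last $d-r$ of our chords at the positions other than $r$ and $r+1$. Give them the channels prescribed by $[1233]$ in case (i) and by $[2234]$ in case (ii). This fixes one line, as in Step~2.

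Four chords $f_1<\dots<f_4$ remain. Let
\[
J_a=[\theta_{f_a,r},\ \theta_{f_a,r+1}]\qquad(a\in[4]).
\]
For $a<b$, put $f_a$ and $f_b$ at positions $r$ and $r+1$. Divide (i) or (ii) by $w_{f_a}w_{f_b}$ and use \eqref{eq:line}. The result is
\[
0<\min J_a-\max J_b\le\min\{|J_a|,|J_b|\}.
\]
So $J_1,\dots,J_4$ are disjoint and occur in this order from right to left. The distance between any two of them is at most the length of the shorter. Hence
\[
|J_2|<\operatorname{dist}(J_1,J_3)\le|J_3|<\operatorname{dist}(J_2,J_4)\le|J_2|,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Take a head with $m>d$ channels and $N'\le N$ distinct keys. If $N'<N_0$, it has $\mathcal O(1)$ regions. Otherwise, choose $d+1$ channels and $N_0$ keys uniformly at random, and then choose $d$-subsets $S$ and $T$ of them uniformly. The pair $(S,T)$ is uniform among all pairs. By Lemma~\ref{lem:forbidden}, it is unmatched with probability at least
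\[
\varepsilon_d:=\Big((d+1)\tbinom{N_0}{d}\Big)^{-1}.
\]
By Lemma~\ref{lem:reduced}(1), at most $(1-\varepsilon_d)\binom md\binom Nd$ injective patterns on $d$ channels are realized. Every other pattern on at most $d$ channels uses at most $d-1$ keys, so there are $\mathcal O(N^{d-1})$ of them. By Lemma~\ref{lem:few}, the realized full patterns inject into the realized patterns on at most $d$ channels. Thus
\[
R(d,m,N)\le(1-\varepsilon_d)\binom md\binom Nd+\mathcal O(N^{d-1}),
\]
whereas $U(d,m,N)=\binom md\binom Nd+\mathcal O(N^{d-1})$.
\end{proof}

\section{Proof of Theorem~\ref{thm:depth}}\label{app:depth}
Each block has $w:=H(d+1)=D+H$ channels.

\emph{Upper bound.} We use the following consequence of the Upper Bound Theorem \cite{mcmullen}: for fixed $a$, a polyhedron in $\R^a$ defined by $b$ inequalities has $\mathcal O(b^{\lfloor a/2\rfloor})$ faces.

The \emph{record} of an input lists, for the first $L-1$ blocks, the smallest maximizing key of each channel and whether each ReLU preactivation is positive. The inputs with a given record form a convex set on which these blocks are affine. The nonempty interiors $Q$ of these sets have dense union.

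On each $Q$, the scores of the last block are affine. Among identical scores in a channel, keep the one with the smallest index. By Lemma~\ref{lem:few}, the full patterns of the last block on $Q$ inject into its realized patterns on at most $D$ channels. The final feed-forward network multiplies the number of convex pieces by at most $2^{d_{\mathrm{ff}}}$. It therefore suffices to count pairs consisting of a record and a last-block pattern on at most $D$ channels that is realized in the corresponding $Q$.

Fix the ReLU states and the domain of the last-block pattern. There are $\mathcal O(1)$ choices, and $W\le(L-1)w+D$ channels remain. Replace each ReLU by its fixed linear branch, and the output of each remaining channel $\nu$ by a variable $z_\nu$. Every score becomes an affine function $s_{j,\nu}(x,z)$. Let
\[
\Pi=\{(x,z)\in\R^{D+W}:z_\nu\ge s_{j,\nu}(x,z)\text{ for all }j,\nu\}.
\]
To a list $\rho$ of winners occurring at an input $x$, associate the face $\Pi_\rho$ on which $z_\nu=s_{\rho(\nu),\nu}$ for all $\nu$. This face contains the point formed by $x$ and the true channel outputs at $x$. If $\Pi_\rho=\Pi_{\rho'}$, then every $\rho'(\nu)$ is maximizing at $x$, so $\rho\le\rho'$ coordinatewise. By symmetry, $\rho=\rho'$. The number of lists is thus $\mathcal O(N^{\lfloor(D+W)/2\rfloor})$, which gives the upper bound.

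\emph{Lower bound.} Set all feed-forward networks to zero. Put $n=\lfloor N/(d+1)\rfloor$ and $r=\lfloor w/2\rfloor$. Since $d\ge3$, we have $r\le2D/3\le D-1$. Let $\Gamma=[0,1]^{D-1}\times\{1\}$.

\emph{Step 1: Prescribing the channels of a head.} Let $\phi_0,\dots,\phi_d$ be convex piecewise-affine functions with at most $n$ pieces each. Suppose that each depends on one of $x_1,\dots,x_{D-1}$, and that at most $d-1$ coordinates occur in total. Let the query consist of these coordinates and $x_D$, padded with zeros.

For each piece $\alpha x_i+\beta$ of $\phi_0$, take a key with linear score $\alpha x_i+\beta x_D$. For each piece $\alpha x_i+\beta$ of $\phi_c$ with $c\ge1$, take a key with linear score $\alpha x_i-Kx_D$, and give it coefficient $\beta+K$ in channel $c$. Set all other coefficients in channels $c\ge1$ to $-K$. This uses at most $N$ keys. For large $K$, each channel is won on $\Gamma$ by its own keys, with a positive margin over all other keys. Hence $P_c=\phi_c$ on $\Gamma$, with a unique winner away from the breakpoints.

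\emph{Step 2: Folding.} Let $f:[0,1]\to[0,1]$ be the sawtooth with $f(a/n)=a\bmod2$ that is affine between these points. Write $f(t)-t=\varphi(t)-\psi(t)$, with $\varphi$ and $\psi$ convex and with breakpoints among those of $f$.

In each head, pair the channels as $(0,1),(2,3),\dots$. If $d$ is even, channel $d$ is left over in every head. Pair these leftover channels across heads, ignoring the last one if $H$ is odd. This gives $r$ pairs in total. Assign $\psi(x_i)$ and $\varphi(x_i)$ to the first and second members of the $i$-th pair. In the pairs $(0,1)$, multiply both functions by a small $\epsilon>0$. Each head uses at most $\lceil(d+1)/2\rceil\le d-1$ coordinates, so Step~1 applies.

For the three kinds of pair, let the output projection add
\[
F_1/\epsilon,\qquad F_{c+1}-F_c,\qquad\text{or}\qquad F_d^{(h')}-F_d^{(h)}
\]
to $x_i$. On $\Gamma$, the block then fixes $x_{r+1},\dots,x_D$ and acts on the other coordinates by
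\[
x_i\mapsto f(x_i)+\epsilon g_i(x).
\]
Here $g_i$ is zero for the first two kinds of pair. For the third kind it is a difference of two terms $\psi(x_{i'})$, which come from the denominators. In all cases $g_i$ is independent of $\epsilon$ and affine on each box of the $1/n$-grid in the first $r$ coordinates.

Set $\epsilon=0$ in this formula. The point $z=(\frac12,\dots,\frac12,1)$ then has $n^{r(L-1)}$ preimages under the $(L-1)$-st iterate. Their orbits lie in the relative interiors of the grid boxes of $\Gamma$, and every branch is invertible. These preimages therefore persist for small $\epsilon>0$.

Along their orbits all winners are unique, so the composition of the first $L-1$ blocks is affine near each preimage in $\R^D$. It fixes $x_D$ and is invertible along $\Gamma$, so it is invertible there. Hence $n^{r(L-1)}$ disjoint open sets, which we call \emph{sheets}, are mapped affinely and bijectively onto one neighborhood $\mathcal U$ of $z$.

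\emph{Step 3: The last block.} Let head $h$ read and write the $h$-th group of $d$ coordinates. Give it the keys $a\mathbf e_c$ for $a\in[n]$ and $c\in[d]$. Choose a bounded open box $B\subseteq\mathcal U$ on which all the denominators are linear.

In channel $c\ge1$, choose the coefficients of the keys $a\mathbf e_c$ so that their maximum has $n-1$ breakpoints inside the corresponding side of $B$. Make the other coefficients so negative that they never win on $B$. On $B$, the $i$-th output of the block is then a linear function plus a function of $x_i$ with $n$ distinct slopes. So $B$ is cut into $n^D$ boxes carrying pairwise different affine maps, and $(n-2)^D$ of them have closure inside $B$.

The preimage of such an inner box in a sheet is a linear region of the network. Indeed, any larger connected open set meets the preimage of another box in the same sheet, where the affine map is different. Hence $\mathcal N_L(N)\ge(n-2)^Dn^{r(L-1)}$ for $n\ge3$.\qed

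\section{Proof of Proposition~\ref{prop:temp}}\label{app:temp}
With $\tv_{j,c}=\tau\log|v_{j,c}|$, the numbers $p_j(q)$ and $|p_j(q)v_{j,c}|$ equal $e^{s_{j,0}(q)/\tau}$ and $e^{s_{j,c}(q)/\tau}$ up to a common positive factor. So the attribution patterns are exactly the realized full patterns. Every coefficient matrix arises in this way, and Lemma~\ref{lem:patterns} gives the first claim.

For $q\in C_\rho^\delta$, factor the dominant terms out of the numerator and the denominator of $Z_c(q)$. The displayed ratio becomes $(1+a)/(1+b)$, where $|a|\le(N-1)e^{-\delta/\tau}$ and $0\le b\le(N-1)e^{-\delta/\tau}$. It differs from $1$ by at most $|a|+b$.\qed

\end{document}
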